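# A Spread-Free Exact Algorithm for Stochastic Euclidean Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Wasserstein distance between two samples is determined by a minimum-cost bipartite matching. Suppose that two sets of $n$ points in $\mathbb{R}^d$ are drawn independently from the same unknown distribution. Gattani, Raghvendra, and Shirzadian (NeurIPS 2023) compute an exact Euclidean matching of such sets in $\tilde O(n^{2-\frac{1}{2d}}\Phi(n)\log\Delta)$ expected time, where $\Delta$ is the spread and $\Phi(n)$ is the time per operation of a dynamic weighted nearest neighbor structure. We give an algorithm with expected time $\tilde O(n^{2-\frac1d}\Phi(n))$, for every distribution and with no dependence on the spread. In the plane, the bound drops from $\tilde O(n^{7/4}\log\Delta)$ to $\tilde O(n^{3/2})$.

We also sharpen the analysis of the earlier algorithm for every power $p\ge1$ of the distance. In the plane, its exponent is below $7/4$ for all $p$, and is at most $5/3$ for squared distances.

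## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions on $\mathbb{R}^d$ and let $p\ge 1$. Their *$p$-Wasserstein distance* is
$$W_p(\mu,\nu)=\inf\big(\mathbb{E}\|X-Y\|^p\big)^{1/p},$$
where the infimum is over all couplings of $X\sim\mu$ and $Y\sim\nu$. It is commonly estimated from sets $A$ and $B$ of $n$ samples each. The distance between the two empirical distributions equals $(\frac1n\min_M\sum_{(a,b)\in M}\|a-b\|^p)^{1/p}$, where $M$ ranges over the perfect matchings of $A$ with $B$. For $p=1$, finding the best $M$ is the *Euclidean bipartite matching problem*.

We study exact algorithms for the case $\mu=\nu$, which is the null hypothesis of a two-sample test. Coordinates are arbitrary real numbers. We work in the real RAM with square roots and uniform random numbers. The parameters $d\ge2$ and $p$ are constants, and $\tilde O(\cdot)$ hides powers of $\log n$ only.

**Related Work.** The Hungarian algorithm [12] takes $O(n^3)$ time. For geometric inputs it can be run in $\tilde O(n^2\Phi(n))$ time [1, 19], where $\Phi(n)$ bounds the query and update time of a dynamic additively weighted nearest neighbor structure on at most $n$ points. For Euclidean distances in the plane, $\Phi(n)$ is polylogarithmic [10].

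Gattani, Raghvendra, and Shirzadian [8] run the Hungarian algorithm bottom-up on a randomly shifted quadtree. We call this the *GRS algorithm*. For two samples from one distribution on the unit cube, they prove an expected time of $\tilde O(n^{2-\frac1{2d}}\Phi(n)\log\Delta)$. Here the *spread* $\Delta$ is the largest interpoint distance divided by the smallest. They ask whether the number of iterations per cell has a tighter bound, and whether the spread can be eliminated. Raghvendra, Shirzadian, and Sowle [16, Theorem 1.5] extended the planar bound $\tilde O(n^{7/4}\Phi(n)\log\Delta)$ to all $p$, and to a fixed point set that is split into $A$ and $B$ at random.

Other fast exact algorithms need integer data. Sharathkumar [18] obtains the exponent $3/2$ for planar points with bounded integer coordinates, using the separator method of Lipton and Tarjan [13]. Park and Oh [15] extend this to many-to-many matching. The fast minimum-cost flow algorithms of [3, 20] take bounded integer costs and an explicit graph, which here would have $n^2$ edges.

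**Our Results.** Let $P$ be any multiset of $2n$ points in $\mathbb{R}^d$. A *random coloring* of $P$ chooses $B$ uniformly among the $n$-element subsets of $P$ and sets $A=P\setminus B$. Two independent samples from one distribution can be generated by drawing $2n$ points and coloring them at random. A bound that holds for every $P$ therefore holds for every distribution.

**Theorem 1.1.** *There is a randomized algorithm that computes an exact Euclidean bipartite matching of any two multisets $A,B$ of $n$ points in $\mathbb{R}^d$. If $(A,B)$ is a random coloring of an arbitrary multiset, its expected running time is $\tilde O(n^{2-\frac1d}\Phi(n))$, which is $\tilde O(n^{3/2})$ for $d=2$. In particular, this holds for independent samples from any one unknown distribution on $\mathbb{R}^d$.*

Compared with [8, Theorem 1.1], the saving in the exponent is doubled and the factor $\log\Delta$ is gone. The distribution may have atoms, unbounded support, or mass at arbitrarily many scales. The algorithm uses only Hungarian searches and a random partition of the points. Its running time also degrades gradually when the two distributions differ (Remark 3.2).

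Our second result concerns the GRS algorithm itself.

**Theorem 1.2.** *Let $p\ge1$ and $\alpha=1/\max\{d,\;d+2-d/p\}$. On a random coloring of a set of $2n$ points with spread $\Delta$, the GRS algorithm for the costs $\|a-b\|^p$ runs in $\tilde O(n^{2-\alpha}\Phi(n)\log\Delta)$ expected time. On uniform samples from the unit cube, it performs $\Omega(n^{1-1/d})$ searches at the root in expectation.*

For $p\le d/2$, our bound on the number of searches is thus tight up to a logarithmic factor. The two theorems answer both of the questions above. The table omits $\Phi(n)$ and powers of $\log n$.

| Setting | [8] | Planar bound of [16] | This paper |
|---|---|---|---|
| $d=2,\ p=1$ | $n^{7/4}\log\Delta$ | $n^{7/4}\log\Delta$ | $n^{3/2}$ |
| $d\ge3,\ p=1$ | $n^{2-\frac1{2d}}\log\Delta$ | | $n^{2-\frac1d}$ |
| $d=2,\ p=2$ | $n^{11/6}\log\Delta$ | $n^{7/4}\log\Delta$ | $n^{5/3}\log\Delta$ |
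| $d=2$, any $p$ | $n^{2-\frac1{2p+2}}\log\Delta$ | $n^{7/4}\log\Delta$ | $n^{\frac74-\frac1{8p-4}}\log\Delta$ |

**Our Approach.** We keep the central idea of [8]: a point may be matched to the boundary of its region. When a boundary is erased, each point matched to it costs one Hungarian search. We add three ingredients.

First, we cut with spheres instead of a quadtree, which makes the recursion depth $O(\log n)$ for every input. We let points of both colors use the boundary, so that each subproblem is symmetric in the colors.

Second, we count the points matched to a sphere by differentiation. Moving the sphere by $\varepsilon$ changes the cost of each such point by $\varepsilon$. Their number is therefore at most the rate at which the optimal cost changes with the radius. For a random radius in $(r,2r)$, the average rate is a difference of two optimal costs divided by $r$. The analysis of [8] instead balances points near the boundary against points far from it, and loses half of the saving in doing so.

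Third, we must bound this difference for the *outside* of the sphere. The outside may contain points at arbitrarily many scales, so neither cost is bounded in terms of $r$. We compare the two costs in the dual. Enlarging the sphere forces the dual potential to vanish on a ball of radius $2r$. By convexity and color symmetry, zero is in expectation the best fixed function to prescribe on that ball. A chaining argument then shows that adapting the prescription to the coloring gains only $\tilde O(rn^{1-1/d})$.

## 2 Preliminaries

Put $\sigma(x)=1$ for $x\in B$ and $\sigma(x)=-1$ for $x\in A$. Points at the same location count as different elements. We write $s_+=\max\{s,0\}$. The lemmas of this section and the next are proved in Appendix A.

**Separating Balls.** The following is a version, allowing coincident points, of a standard construction (see Har-Peled and Mendel [9]). Let $\gamma=1/(2\cdot9^d)$.

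**Lemma 2.1.** *Let $S$ consist of $m$ points, not all at one location. In $O(m)$ expected time, and without reading the colors, one can find $o\in S$ and $r>0$ such that*

1. *at least $\gamma m$ points of $S$ are within distance $r$ of $o$;*
2. *the points at distance less than $2r$ from $o$ either number at most $m/2$ or are all located at $o$; and*
3. *some point of $S$ is at distance $2r$ from $o$.*

**Penalized Matching.** A *penalty* is a 1-Lipschitz function $g:\mathbb{R}^d\to[0,\infty)$. Let $S\subseteq A\cup B$, and let $M$ be a matching between $A\cap S$ and $B\cap S$. A point of $S$ is *free* if $M$ does not cover it. Define
$$w_g(M)=\sum_{(a,b)\in M}\|a-b\|+\sum_{x\in S\text{ free}}g(x),\qquad \mathrm{OPT}(S,g)=\min_M w_g(M).$$
This is a two-sided form of the constrained matching of [8].

**Feasibility.** A matching $M$ and dual weights $z:S\to\mathbb{R}$ form a *feasible pair* for $(S,g)$ if
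$$z(a)+z(b)\le\|a-b\|\quad\text{for all }a\in A\cap S,\ b\in B\cap S,\tag{1}$$
$$z(a)+z(b)=\|a-b\|\quad\text{for all }(a,b)\in M,\tag{2}$$
$$z(x)\le g(x)\quad\text{for all }x\in S.\tag{3}$$
A free point $x$ is *active* if $z(x)<g(x)$. A feasible pair with no active point is *optimal*.

**Lemma 2.2.** *If $(M,z)$ is an optimal pair for $(S,g)$, then $w_g(M)=\sum_{x\in S}z(x)=\mathrm{OPT}(S,g)$.*

**Lemma 2.3.** *There is a procedure* SEARCH *that takes a feasible pair with an active point and returns a feasible pair with fewer active points, in $\tilde O(|S|\,\Phi(n))$ time.*

**Pinning a Ball.** The next lemma is the main tool of the analysis. It bounds the saving obtained by letting points be matched to a ball. The bound does not depend on where the points lie.

**Lemma 2.4.** *Fix $S\subseteq P$ with $|S|=m\ge1$, a closed ball $U$ of radius $R$, and a penalty $h$ with $h\le R$ on $U$. Let $h'(x)=\min\{h(x),\mathrm{dist}(x,U)\}$. For a random coloring of $P$,*
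$$\mathbb{E}\big[\mathrm{OPT}(S,h)-\mathrm{OPT}(S,h')\big]=O\big(R\,m^{1-1/d}\log(2m)\big).$$

## 3 Algorithm

The recursive procedure MATCH$(S,g)$ returns an optimal pair for $(S,g)$. It stores only the values of $g$ on $S$. The first call has $S=A\cup B$ and the constant penalty $L=1+\max_{x\in S}\|x-x_0\|$, where $x_0$ is any input point.

**Base case.** Suppose all points of $S$ lie at one location $x$. Match as many of them as possible. Give weight $g(x)$ to the points of the more frequent color, breaking a tie arbitrarily, and weight $-g(x)$ to the others.

**Divide step.** Otherwise, obtain $o$ and $r$ from Lemma 2.1 and write $\rho(x)=\|x-o\|$. Draw $t$ uniformly from $(r,2r)$ and set
$$S^-=\{x\in S:\rho(x)<t\},\qquad S^+=S\setminus S^-,\qquad g_t=\min\{g,|\rho-t|\}.$$
The function $g_t$ is again a penalty. Solve $(S^-,g_t)$ and $(S^+,g_t)$ recursively.

**Conquer step.** Take the union of the two matchings, together with their dual weights. Apply SEARCH with the penalty $g$ until no active point remains.

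---

**Algorithm 1** MATCH$(S,g)$

1. If all points of $S$ coincide, return the pair of the base case.
2. Choose $o$, $r$, $t$, and form $S^-$, $S^+$, $g_t$.
3. $(M,z)\leftarrow$ the union of MATCH$(S^-,g_t)$ and MATCH$(S^+,g_t)$.
4. While some point is active for $(S,g)$, set $(M,z)\leftarrow$ SEARCH$(S,g,M,z)$.
5. Return $(M,z)$.

---

### 3.1 Proof of Correctness

By Lemma 2.1, both $S^-$ and $S^+$ are nonempty and $|S^+|\le(1-\gamma)|S|$. Moreover, either $|S^-|\le|S|/2$ or $S^-$ is a base case. The recursion therefore has depth $O(\log n)$.

In the base case, (1)–(3) hold and every free point has weight $g(x)$, so the pair is optimal.

Now suppose that both recursive calls return optimal pairs. Their union satisfies (2), and it satisfies (3) because $g_t\le g$. Condition (1) holds within each part. For $x\in S^-$ and $x'\in S^+$,
$$z(x)+z(x')\le(t-\rho(x))+(\rho(x')-t)\le\|x-x'\|.\tag{4}$$
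So the union is feasible for $(S,g)$. By Lemma 2.3, the conquer step ends with an optimal pair.

By Lemma 2.2, the first call returns a matching of minimum penalized cost. If it were not perfect, it would leave some $a\in A$ and some $b\in B$ free. Since $\|a-b\|<2L$, adding the edge $(a,b)$ would lower its cost. Hence it is a minimum-cost perfect matching.

### 3.2 Proof of Efficiency

Consider a call MATCH$(S,g)$ with $|S|=m$ that is not a base case. Let $N$ be the number of active points when its conquer step begins. The call performs at most $N$ searches. For $s\in[r,2r]$, define the penalties
$$g_s^-=\min\{g,(s-\rho)_+\},\qquad g_s^+=\min\{g,(\rho-s)_+\},$$
and put $C^\pm(s)=\mathrm{OPT}(S,g_s^\pm)$.

**Lemma 3.1.** *Fix the coloring and $S,g,o,r$. In expectation over $t$ and the random choices of the recursive calls,*
$$\mathbb{E}[N]\le\frac{C^-(2r)+\big(C^+(r)-C^+(2r)\big)}{r}.$$

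The divide steps never read the colors. Hence, conditioned on $S,g,o,r$, the coloring of $P$ is still uniform. Let $U$ be the closed ball of radius $R=2r$ about $o$, so that $\mathrm{dist}(\cdot,U)=(\rho-2r)_+$. We apply Lemma 2.4 twice.

- Take $h=g^-_{2r}$. It is at most $2r$ and vanishes outside $U$. Thus $h'=0$, and the lemma bounds $\mathbb{E}[C^-(2r)]$.
- Take $h=g^+_r$. It is at most $r$ on $U$, and $h'=g^+_{2r}$. The lemma bounds $\mathbb{E}[C^+(r)-C^+(2r)]$.

Together with Lemma 3.1, this gives
$$\mathbb{E}[N\mid S,g,o,r]=O\big(m^{1-1/d}\log(2m)\big).\tag{5}$$
By Lemmas 2.1 and 2.3, the call takes $\tilde O(m\cdot n^{1-1/d}\Phi(n))$ expected time, excluding its recursive calls. The sets $S$ at one depth are disjoint, so each depth takes $\tilde O(n^{2-1/d}\Phi(n))$ expected time. There are $O(\log n)$ depths, and Theorem 1.1 follows. ∎

**Remark 3.2.** *Since $N\le m$, the algorithm takes $\tilde O(n^2\Phi(n))$ expected time on every input. If $A$ and $B$ are independent samples from distributions at total variation distance $\tau$, it takes $\tilde O\big((n^{2-1/d}+\tau n^2)\Phi(n)\big)$ expected time (Section A.5).*

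## 4 Conclusion

We have shown that two samples from any one distribution can be matched exactly in $\tilde O(n^{2-1/d}\Phi(n))$ expected time, whatever their spread. The results are theoretical, and we report no experiments. In the plane, the measurements of [8] showed about $n^{0.55}$ searches in a cell with $n$ points, which is consistent with the exponent $1/2$ proved here. Two questions remain open.

- Our spread-free bound is for $p=1$ only. Can $\log\Delta$ be removed from Theorem 1.2 for $p>1$ by a suitable change to the algorithm?
- For $p>d/2$, our upper and lower bounds on the number of searches of the GRS algorithm differ. What is the true exponent?

## References

1. P. K. Agarwal, A. Efrat, M. Sharir. Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications. *SIAM J. Comput.*, 1999.
2. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
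3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
4. R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
5. R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
6. D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete Comput. Geom.*, 1995.
7. A. Figalli, N. Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. *J. Math. Pures Appl.*, 2010.
8. A. G. Gattani, S. Raghvendra, P. Shirzadian. A robust exact algorithm for the Euclidean bipartite matching problem. *NeurIPS*, 2023.
9. S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.
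10. H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth, M. Sharir. Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications. *Discrete Comput. Geom.*, 2020.
11. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
12. H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Res. Logist. Quart.*, 1955.
13. R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 1980.
14. B. Maurey. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 1979.
15. S. Park, E. Oh. Exact subquadratic algorithm for many-to-many matching on planar point sets with integer coordinates. arXiv:2604.16921, 2026.
16. S. Raghvendra, P. Shirzadian, R. Sowle. Geometric bipartite matching based exact algorithms for server problems. arXiv:2504.06079, 2025.
17. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 1962.
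18. R. Sharathkumar. A sub-quadratic algorithm for bipartite matching of planar points with bounded integer coordinates. *SoCG*, 2013.
19. P. M. Vaidya. Geometry helps in matching. *SIAM J. Comput.*, 1989.
20. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Missing Proofs and Details

### A.1 Properties of Separating Balls

*Proof of Lemma 2.1.* For $x\in S$, let $R(x)$ be the least radius for which the closed ball about $x$ contains more than $m/2$ points of $S$, not all located at $x$. This radius is positive and can be found in $O(m)$ time by selection. By its minimality, properties 2 and 3 hold for $o=x$ and $r=R(x)/2$. We draw $o$ uniformly from $S$ until property 1 also holds.

Let $x^*$ minimize $R$. The ball of radius $R(x^*)$ about $x^*$ can be covered by $9^d$ balls of radius $R(x^*)/4$. One of these contains a set $T$ of at least $\gamma m$ points of $S$. For each $o\in T$, all of $T$ lies within distance $R(x^*)/2\le R(o)/2$ of $o$. Each trial therefore succeeds with probability at least $\gamma$. ∎

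### A.2 Properties of Feasible Pairs

*Proof of Lemma 2.2.* By (1) and (3), every matching $M'$ has $w_g(M')\ge\sum_x z(x)$. For $M$, equality holds by (2) and because no point is active. ∎

*Proof of Lemma 2.3.* The procedure is the Hungarian search, with the boundary stopping rule of [8]. The definitions are symmetric in the colors, so assume that $b_0\in B$ is active.

Form a directed graph on $S$. A pair $(a,b)\notin M$ gives an arc $b\to a$ of length $s(a,b)=\|a-b\|-z(a)-z(b)\ge0$. A pair in $M$ gives an arc $a\to b$ of length $0$. Let $\kappa_x\in[0,\infty]$ be the distance from $b_0$ to $x$, and let
$$\kappa=\min\Big\{\min_{a\in A\cap S\text{ free}}\kappa_a,\ \min_{b\in B\cap S}\big(\kappa_b+g(b)-z(b)\big)\Big\}.$$
This is finite because $\kappa_{b_0}=0$. Let $v$ attain the minimum, and let $\Pi$ be a simple shortest path from $b_0$ to $v$. Put $\theta_x=(\kappa-\kappa_x)_+$. Increase each $z(b)$ by $\theta_b$, decrease each $z(a)$ by $\theta_a$, and replace $M$ by $M\oplus\Pi$.

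For a pair outside the old matching, $\kappa_a\le\kappa_b+s(a,b)$. Hence $\theta_b-\theta_a\le s(a,b)$, with equality on $\Pi$. For a pair in the old matching, the only arc into $b$ comes from $a$, so $\theta_a=\theta_b$. Thus (1) and (2) hold after the update. The choice of $\kappa$ gives $\theta_b\le g(b)-z(b)$, so (3) holds as well.

If $v\in A$, then $b_0$ and $v$ both become matched. If $v\in B$, then $v$ ends up free with $z(v)=g(v)$, and $b_0$ is matched unless $b_0=v$. Every other free point keeps its weight, since the free points of $A$ have $\kappa_a\ge\kappa$ and the other free points of $B$ are unreachable. So $b_0$ stops being active, and no point becomes active.

Each step of Dijkstra's algorithm minimizes $(\kappa_b-z(b))+\|a-b\|-z(a)$ over settled $b$ and unsettled $a$. This is a weighted bichromatic closest pair problem under $O(|S|)$ updates. It takes $\tilde O(|S|\Phi(n))$ time in total [1, 6, 19]. ∎

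We also need Kantorovich–Rubinstein duality in a form with a boundary (for transport to a boundary, see [7]). Let $\mathcal F(g)$ be the set of 1-Lipschitz functions $f:\mathbb{R}^d\to\mathbb{R}$ with $|f|\le g$. Write $\langle\sigma,f\rangle=\sum_{x\in S}\sigma(x)f(x)$.

**Lemma A.1.** $\mathrm{OPT}(S,g)=\max_{f\in\mathcal F(g)}\langle\sigma,f\rangle$.

*Proof.* If $f\in\mathcal F(g)$, then $f(b)-f(a)\le\|a-b\|$ and $\sigma(x)f(x)\le g(x)$. So $\langle\sigma,f\rangle\le w_g(M)$ for every $M$.

Conversely, repeated use of Lemma 2.3, starting from $M=\emptyset$ and $z=0$, gives an optimal pair $(M,z)$. Define
$$f(x)=\min\Big\{g(x),\ \max\big\{-g(x),\ \max_{b\in B\cap S}(z(b)-\|x-b\|)\big\}\Big\},$$
where an empty maximum is $-\infty$. Then $f\in\mathcal F(g)$. By (3), $f(b)\ge z(b)$. By (1) and (3), $f(a)\le-z(a)$. Hence $\langle\sigma,f\rangle\ge\sum_xz(x)=\mathrm{OPT}(S,g)$. ∎

### A.3 Properties of a Pinned Ball

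We use two classical facts. The first is due to Kolmogorov and Tikhomirov [11].

**Fact A.2.** *Let $U\subset\mathbb{R}^d$ be a ball of radius $R$, and let $0<\delta\le R$. The 1-Lipschitz functions $U\to[-R,R]$ can be covered by $\exp(O((R/\delta)^d))$ sets of diameter at most $\delta$ in the supremum norm.*

The second is the bounded differences inequality for sampling without replacement (cf. [14]). We include its short proof.

**Lemma A.3.** *Let $|S|=m$. Suppose that each of $\psi_1,\dots,\psi_k:\{-1,1\}^S\to\mathbb{R}$ changes by at most $c$ when one sign is flipped. For a random coloring of $P$,*
$$\mathbb{E}\max_i\big(\psi_i(\sigma)-\mathbb{E}\psi_i(\sigma)\big)\le c\sqrt{2m\ln k}.$$

*Proof.* Reveal the colors of $S$ one at a time. Suppose both colors are possible for the next point. The two conditional distributions can be coupled by exchanging the color of that point with that of a uniformly chosen unrevealed point of $P$ of the opposite color. This flips at most two signs in $S$.

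Each increment of the Doob martingale of $\psi_i$ therefore lies, given the past, in an interval of length $2c$. Hoeffding's lemma gives $\mathbb{E}e^{\theta(\psi_i-\mathbb{E}\psi_i)}\le e^{\theta^2mc^2/2}$. By Jensen's inequality, the expected maximum is at most $(\ln k)/\theta+\theta mc^2/2$ for every $\theta>0$. Optimizing over $\theta$ proves the claim. ∎

*Proof of Lemma 2.4.* Let $\mathcal U=\{f|_U:f\in\mathcal F(h)\}$. This set contains $0$, and its members are 1-Lipschitz and bounded by $R$ in absolute value. For $u\in\mathcal U$ and any real vector $\sigma\in\mathbb{R}^S$, define
$$D(u,\sigma)=\sup\{\langle\sigma,f\rangle: f\in\mathcal F(h),\ f|_U=u\}.$$
A 1-Lipschitz function $f$ vanishes on $U$ exactly when $|f|\le\mathrm{dist}(\cdot,U)$. So Lemma A.1 gives
$$\mathrm{OPT}(S,h)-\mathrm{OPT}(S,h')=\sup_{u\in\mathcal U}\big(D(u,\sigma)-D(0,\sigma)\big).\tag{6}$$

**Step 1: zero is best in expectation.** Suppose that $f,f'\in\mathcal F(h)$ both restrict to $u$. Then $(f-f')/2$ belongs to $\mathcal F(h)$ and vanishes on $U$. Hence $D(u,\sigma)+D(u,-\sigma)\le2D(0,\sigma)$. For a random coloring, $\sigma$ and $-\sigma$ have the same distribution. Therefore
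$$\mathbb{E}D(u,\sigma)\le\mathbb{E}D(0,\sigma)\quad\text{for every fixed }u\in\mathcal U.\tag{7}$$

**Step 2: differences are stable.** Let $u,u'\in\mathcal U$ with $\|u-u'\|_\infty\le\delta$, and put $\psi(\sigma)=D(u,\sigma)-D(u',\sigma)$. We claim that
$$|\psi(\sigma)-\psi(\sigma')|\le\delta\|\sigma-\sigma'\|_1\quad\text{for all }\sigma,\sigma'\in\mathbb{R}^S.\tag{8}$$
Take any $f,f'\in\mathcal F(h)$ that restrict to $u$ and $u'$, respectively. Let $q=\mathrm{med}\{-\delta,\,f'-f,\,\delta\}$ be the pointwise median. Then
$$f+q=\mathrm{med}\{f-\delta,\ f',\ f+\delta\},\qquad f'-q=\mathrm{med}\{f'-\delta,\ f,\ f'+\delta\}.$$
Both functions are medians of 1-Lipschitz functions, so they are 1-Lipschitz. Both lie pointwise between $f$ and $f'$, so they belong to $\mathcal F(h)$. On $U$ we have $q=u'-u$. Thus $f+q$ restricts to $u'$, and $f'-q$ restricts to $u$. It follows that
$$\begin{aligned}\langle\sigma,f\rangle+\langle\sigma',f'\rangle&=\langle\sigma,f+q\rangle+\langle\sigma',f'-q\rangle-\langle\sigma-\sigma',q\rangle\\&\le D(u',\sigma)+D(u,\sigma')+\delta\|\sigma-\sigma'\|_1.\end{aligned}$$
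Taking the supremum over $f$ and $f'$ gives $\psi(\sigma)-\psi(\sigma')\le\delta\|\sigma-\sigma'\|_1$. Exchanging $\sigma$ and $\sigma'$ proves (8).

In particular, flipping one sign changes $\psi$ by at most $2\delta$. Also, since $\psi(0)=0$, every coloring has $|\psi(\sigma)|\le\delta m$.

**Step 3: chaining.** Let $Z_u=D(u,\sigma)-\mathbb{E}D(u,\sigma)$. By (7), the right side of (6) is at most $\sup_u(Z_u-Z_0)$. We bound this supremum by Dudley's chaining method [4].

Put $\delta_j=R2^{-j}$ and $J=\lceil(\log_2m)/d\rceil$. By Fact A.2, there are $\delta_j$-nets $\mathcal N_j\subseteq\mathcal U$ with $\ln|\mathcal N_j|=O(2^{jd})$. We may take $\mathcal N_0=\{0\}$. For $u\in\mathcal U$, let $u_j$ be a nearest member of $\mathcal N_j$. Then
$$Z_u-Z_0=(Z_u-Z_{u_J})+\sum_{j=1}^J(Z_{u_j}-Z_{u_{j-1}}).$$
By Step 2, the first term is at most $2\delta_Jm\le2Rm^{1-1/d}$.

For each $j$, the pair $(u_j,u_{j-1})$ takes $\exp(O(2^{jd}))$ values, and $\|u_j-u_{j-1}\|_\infty\le3\delta_j$. Step 2 and Lemma A.3, with $c=6\delta_j$, give
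$$\mathbb{E}\sup_u(Z_{u_j}-Z_{u_{j-1}})=O\big(R\sqrt m\,2^{j(d/2-1)}\big)=O(Rm^{1-1/d}).$$
The last step uses $d\ge2$ and $2^j\le2m^{1/d}$. Summing over $j\le J$ completes the proof. ∎

### A.4 Properties of a Random Radius

*Proof of Lemma 3.1.* The functions $C^-$ and $C^+$ are $m$-Lipschitz. So, with probability one, both are differentiable at $t$ and no point of $S$ has $\rho(x)=t$. Fix such a $t$, and fix any optimal pairs returned by the two recursive calls. Let $N^-$ and $N^+$ count the points of $S^-$ and $S^+$ that are active when the conquer step begins.

Let $(M^-,z)$ be the pair returned for $(S^-,g_t)$. Extend it to $S$ by leaving the points of $S^+$ free with weight $0$. The penalty $g_t^-$ equals $g_t$ on $S^-$ and $0$ on $S^+$, and (4) still holds. The extension is therefore optimal for $(S,g_t^-)$, and $w_{g_t^-}(M^-)=C^-(t)$.

A point $x$ counted by $N^-$ is free and has $z(x)=g_t(x)<g(x)$. Thus $g_t^-(x)=t-\rho(x)>0$. For small $\varepsilon>0$, replacing $t$ by $t-\varepsilon$ lowers the penalty of each such point by $\varepsilon$ and raises no penalty. Evaluating the same matching $M^-$ gives
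$$C^-(t-\varepsilon)\le C^-(t)-\varepsilon N^-.$$
Hence $N^-\le(C^-)'(t)$.

In the same way, the pair returned for $S^+$ extends by zero to an optimal pair for $(S,g_t^+)$. Replacing $t$ by $t+\varepsilon$ then gives $N^+\le-(C^+)'(t)$. Averaging over $t\in(r,2r)$,
$$\mathbb{E}[N]\le\frac{C^-(2r)-C^-(r)+C^+(r)-C^+(2r)}{r}.$$
The lemma follows because $C^-(r)\ge0$. ∎

### A.5 Samples from Different Distributions

We prove the second statement of Remark 3.2. Suppose first that $k$ points of each color are *exceptional*: their colors are fixed, and the other points are colored at random. Let $\sigma'$ be $\sigma$ with the exceptional entries set to zero.

By (8) with $u'=0$ and $\delta=R$, replacing $\sigma$ by $\sigma'$ changes the right side of (6) by at most $2kR$. Lemma 2.4 applies to the non-exceptional points. So (5) gains an additive $O(k)$, and the expected time is $\tilde O((n^{2-1/d}+nk)\Phi(n))$.

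Now write $\mu=(1-\tau)\eta+\tau\mu'$ and $\nu=(1-\tau)\eta+\tau\nu'$ for suitable distributions $\eta,\mu',\nu'$. Call the samples drawn from $\mu'$ or $\nu'$ exceptional. Make the two counts equal by declaring further samples of one color exceptional, chosen by index. The common count $k$ has $\mathbb{E}[k]\le2\tau n$. Conditioned on the exceptional points and on the multiset of the remaining locations, the remaining points are colored at random. The claimed bound follows. ∎

## B Our Results in General Settings

We now prove Theorem 1.2. Edges cost $\|a-b\|^p$, which we assume can be evaluated in constant time, and $\Phi$ refers to this cost. The *depth* of a point in a box $K$ is its distance to $\mathbb{R}^d\setminus K$.

We use the following properties of the GRS algorithm [8, Sections 2 and 3 and Appendix B].

- The points lie in the unit cube. The root of the quadtree is a cube of constant side length, centered at a uniformly random $\xi\in[0,1]^d$. The tree has height $O(\log\Delta)$.
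- For each cell $K$, the algorithm computes a *$K$-constrained optimum*. This is a matching of the points in $K$ that minimizes the cost of its edges plus the sum of the $p$th powers of the depths of its free points of $B$. Free points of $A$ cost nothing.
- At a cell with $m$ points, it performs at most one search for each point of $B$ left free by the children. A search takes $\tilde O(m\Phi(n))$ time and increases the size of the matching by at most one.

Let $F(K)$ be the largest number of free points of $B\cap K$ in any $K$-constrained optimum.

Two obstacles prevent a direct use of the argument of Section A.4. A shift moves opposite facets of a cell together, and for large $p$ a few long edges can dominate the cost. The two parts of the next lemma deal with these obstacles. They are standard substitution properties of assignments (cf. Shapley [17]).

For $\pi:B\to[0,\infty)$, let $V(\pi)$ be the minimum over all matchings of the edge cost plus $\sum_{b\text{ free}}\pi(b)$. Here $A$ and $B$ may have different sizes. Clearly $V$ is nondecreasing in $\pi$.

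**Lemma B.1.**

(a) *$V(\pi)+V(\pi')\le V(\min\{\pi,\pi'\})+V(\max\{\pi,\pi'\})$.*

(b) *If $\pi'\le\pi$ and $M$ is optimal for $\pi$, then some $M'$ that is optimal for $\pi'$ has $|M'|\le|M|$.*

*Proof.* (a) By linear programming duality, $V(\pi)$ is the maximum of $\sum_by(b)-\sum_ay(a)$ subject to $y(a)\ge0$, $y(b)\le\pi(b)$, and $y(b)-y(a)\le\|a-b\|^p$. Let $y$ and $y'$ be optimal for $\pi$ and $\pi'$. Then $\min\{y,y'\}$ is feasible for $\min\{\pi,\pi'\}$, and $\max\{y,y'\}$ is feasible for $\max\{\pi,\pi'\}$. These two vectors sum to $y+y'$.

(b) Choose $M'$ optimal for $\pi'$ with the fewest edges, and suppose that $|M'|>|M|$. Then $M\oplus M'$ has a path component $\Pi$ whose endpoints $a\in A$ and $b\in B$ are both free in $M$. Let $\beta$ be the cost of $\Pi\cap M'$ minus the cost of $\Pi\cap M$. The optimality of $M$ gives $\beta\ge\pi(b)\ge\pi'(b)$. So $M'\oplus\Pi$ is also optimal for $\pi'$ and has fewer edges, a contradiction. ∎

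**Lemma B.2.** *Let $G=[0,1]^d$, $G^+=[-2,3]^d$, and $K_x=x+[0,1]^d$. Let $P\subset\mathbb{R}^d$ be randomly colored, with $m\ge1$ of its points in $G^+$. Then*
$$\mathbb{E}\int_GF(K_x)\,dx=O\big(m^{1-\alpha}\log(2m)\big).$$

*Proof.* Discard the points outside $G^+$. Put $\delta=m^{-\alpha}$ and $\lambda=\delta^{1-1/p}$. Then $m^{-1/d}\le\delta\le\lambda\le1$ and $\lambda^p=\delta^{p-1}$. For a box $K\subseteq G^+$, define the capped penalty
$$\pi_K(b)=\min\{\lambda,\ \mathrm{dist}(b,\mathbb{R}^d\setminus K)\}^p,$$
and write $V(K)=V(\pi_K)$.

An edge $(a,b)$ with an endpoint outside $K$ costs at least $\pi_K(b)$, so it can be dropped at no loss. Hence $V(K)$ is also the optimum for the points of $K$ alone. Apply Lemma B.1(b) to these points, with $K=K_x$. It gives a matching $M'$ inside $K$ that attains $V(K)$ and leaves at least $F(K)$ points of $B\cap K$ free. We count these points by their depth in $K$.

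*Depth less than $\delta$.* A given point lies in $K_x$ at such a depth for a set of $x$ of volume at most $2d\delta$. These points contribute at most $2d\delta m$ to the integral.

*Depth greater than $\lambda$.* Each such point pays $\lambda^p$. There are at most $V(K)/\lambda^p\le V(G^+)/\delta^{p-1}$ of them.

*Depth in $[\delta,\lambda]$.* Assign each such point to a nearest facet of $K$. Consider the upper facet in the first coordinate, at position $t=x_1+1$, and suppose that it receives $N$ points. Let $H_s$ be the part of $G^+$ with first coordinate at most $s$, and let $v(s)=V(H_s)$.

Take $0<\varepsilon<\delta$. Replacing $K$ by $K\cap H_{t-\varepsilon}$ raises no penalty. For an assigned point of depth $e$, it lowers the penalty by $e^p-(e-\varepsilon)^p\ge\varepsilon\delta^{p-1}$. Evaluating $M'$ and then applying Lemma B.1(a) gives
$$N\varepsilon\delta^{p-1}\le V(K)-V(K\cap H_{t-\varepsilon})\le v(t)-v(t-\varepsilon).$$
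The second inequality uses $\min\{\pi_K,\pi_{H_{t-\varepsilon}}\}=\pi_{K\cap H_{t-\varepsilon}}$ and $\max\{\pi_K,\pi_{H_{t-\varepsilon}}\}\le\pi_{H_t}$.

Thus $N\le v'(t)/\delta^{p-1}$ for almost every $t$. The function $v$ is nondecreasing, does not depend on $x$, and takes values in $[0,V(G^+)]$. So this facet contributes at most $V(G^+)/\delta^{p-1}$ to the integral. The other facets are symmetric.

Adding the three cases,
$$\int_GF(K_x)\,dx\le2d\delta m+(2d+1)\,V(G^+)/\delta^{p-1}.\tag{9}$$

It remains to bound $\mathbb{E}V(G^+)$. We use the classical multiscale matching (cf. [2, 5]). Take nested grids with sides $s_j=\lambda2^{-j}$ for $0\le j\le J$, where $J$ is the least index with $s_J\le m^{-1/d}$. Then $s_J>m^{-1/d}/2$ and $J=O(\log(2m))$.

Process the grids from the finest to the coarsest, matching as many of the remaining points as possible inside each cell. After a cell $Q$ is processed, exactly $|\sigma(Q)|$ of its points remain free, where $\sigma(Q)$ is the sum of the signs in $Q$.

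Distinct signs are negatively correlated, so $\mathbb{E}\,\sigma(Q)^2$ is at most the number of points in $Q$. Grid $j$ has $O(s_j^{-d})$ cells that meet $G^+$. By Cauchy–Schwarz, it leaves $O(\sqrt m\,s_j^{-d/2})$ points free in expectation. Edges created in grid $j$ cost $O(s_j^p)$ each, and points that are free at the end pay at most $s_0^p$ each. Hence
$$\mathbb{E}V(G^+)=O\Big(ms_J^p+\sum_{j=0}^J\sqrt m\,s_j^{p-d/2}\Big).$$
The first term and the summand $j=J$ are $O(m^{1-p/d})=O(m\delta^p)$. The summand $j=0$ equals
$$m\delta^p\cdot\big(m\,\delta^{\,d+2-d/p}\big)^{-1/2}\le m\delta^p,$$
by the choice of $\alpha$. The summands are monotone in $j$, so $\mathbb{E}V(G^+)=O(m\delta^p\log(2m))$. Substituting into (9) gives $O(m\delta\log(2m))$, as claimed. ∎

*Proof of Theorem 1.2.* Fix a level of the quadtree below the root, with side length $\ell=O(1)$. Its cells are among the cubes $x+[0,\ell]^d$, where $x$ ranges over a fixed translate of $\xi+\ell\mathbb{Z}^d$. For every nonnegative measurable $\varphi$,
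$$\mathbb{E}_\xi\sum_x\varphi(x)\le\lceil1/\ell\rceil^d\int_{\mathbb{R}^d}\varphi=O(\ell^{-d})\int_{\mathbb{R}^d}\varphi.$$

Tile $\mathbb{R}^d$ by fixed cubes $G$ of side $\ell$. Let $G^+$ be the cube of side $5\ell$ concentric with $G$, and let $m_G$ be the number of points in $G^+$. If $x\in G$, then both the cell $x+[0,\ell]^d$ and its parent lie in $G^+$. So each free point of that cell causes $\tilde O(m_G\Phi(n))$ work at the parent.

By Lemma B.2, rescaled by $\ell$, the expected work caused by this level is at most
$$\tilde O(\Phi(n))\sum_Gm_G\,\ell^{-d}\,\mathbb{E}\int_GF(x+[0,\ell]^d)\,dx=\tilde O(\Phi(n))\sum_Gm_G^{2-\alpha}.$$
Since $\sum_Gm_G=O(n)$, this is $\tilde O(n^{2-\alpha}\Phi(n))$. Summing over the $O(\log\Delta)$ levels proves the upper bound. Applied to the children of the root, the same averaging bounds the expected number of searches at the root by $O(n^{1-\alpha}\log n)$.

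For the lower bound, let the points be uniform in the unit cube, let $n\ge2$, and put $r=n^{-1/d}/2$. The hyperplane with first coordinate $\xi_1$ separates children of the root. A point $b\in B$ lies within distance $r$ of it with probability at least $r$. Given $b$, the probability that no point of $A$ is within distance $r$ of $b$ is at least $(1-(2r)^d)^n\ge1/4$.

When both events occur, every edge at $b$ costs more than its penalty. So $b$ is free in every constrained optimum of the child that contains it. The children therefore leave at least $nr/4=n^{1-1/d}/8$ points of $B$ free in expectation. The final matching is perfect, and each search adds at most one edge. Hence the root performs $\Omega(n^{1-1/d})$ searches in expectation. ∎
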